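# Query-Optimal Unbiased Characterization of Two-Hop Node Pairs Over Large Graphs

Claude

*Autonomous unpublished manuscript*

Measuring homophily in a social network requires statistics of the user pairs that have a common neighbor. We determine how many node queries this takes. We assume that the $N$ node IDs are known, that a query returns a node's profile and full neighbor list, and that the property of a pair is determined by the responses for its two nodes. Let $Z$ be the unknown number of pairs with a common neighbor. For any $s\ge1$, we estimate every fraction $\omega_k$ of the property's distribution with no bias and with variance at most $\omega_k/s$, using
$$O\Big(\min\Big\{N,\ \sqrt{Ns}+N\sqrt{s/Z},\ sN^2/Z\Big\}\Big)$$
queries in expectation. On every connected graph this is $O(\sqrt{Ns})$. The guarantee of Wang et al. requires weighted vertex sampling and has cost $O(s\bar m)$, where the mean number $\bar m$ of mutual neighbors can be of order $N$. Our bound is optimal up to a constant factor in the worst case over graphs with a given order of $Z$, for $s$ between a large constant and a small multiple of $\min\{N,Z\}$. For $Z\ge N$ it remains optimal when a weighted vertex sampling oracle is provided.

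Additional Key Words and Phrases: Graph sampling, node pairs, unbiased estimation, query complexity

## 1. INTRODUCTION

Online social networks (OSNs) limit the rate at which user pages can be requested, so the number of queried users is often the main cost of a measurement. Many measurements concern the set $\mathbf S^{(2)}$ of user pairs with a common neighbor:

- *Homophily.* One asks how often two users with a mutual friend share an interest or a location.
- *Tie strength.* One asks how the number of mutual friends is distributed over such pairs.

Wang et al. [2015] estimate the fraction $\omega_k$ of pairs in $\mathbf S^{(2)}$ having a given property by independent weighted vertex sampling (IWVS). They draw a node of degree $d$ with probability proportional to $d(d-1)$, choose two of its neighbors, and weight that pair inversely to its number of mutual neighbors. Their Theorem 3.1 shows that after $n$ draws
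$$P\Big(|\hat\omega_k-\omega_k|\le\frac{2\epsilon\omega_k}{1-\epsilon}\Big)\ge1-\frac1{n\epsilon^2}\Big(\frac{\bar m}{\omega_k}+\bar m-2\Big),\tag{1}$$
where $\bar m$ is the mean number of mutual neighbors over $\mathbf S^{(2)}$. With $s=1/(\epsilon^2\omega_k)$, constant confidence therefore costs $O(s\bar m)$ queries.

This guarantee has three limitations. First, $\bar m$ can be of the order of the number $N$ of nodes. Second, IWVS is implemented with a table of all degrees. Third, the estimator is consistent but in general biased: for $n=1$ it counts each pair in proportion to its number of mutual neighbors.

Testing uniformly random pairs for a common neighbor avoids the last two problems, at cost $O(sN^2/Z)$, where $Z=|\mathbf S^{(2)}|$. Both costs can be large at once. For a clique on $N^{2/3}$ nodes with a pendant path through the other nodes, both are of order $sN^{2/3}$.

We obtain the following results in the node query model of Section 2.

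1) We give a two-stage sampling method that needs neither IWVS nor prior knowledge of the edges. On connected graphs, with $O(B)$ expected queries, it satisfies a bound like (1) with $O(N/B^2)$ in place of $\bar m/n$ (Theorem 3.1). Its bias can be removed exactly at a constant factor in cost (Theorem 3.2).

2) Our main result is an unbiased estimator with variance at most $\omega_k/s$ and expected cost $O(Q(N,Z,s))$, where
$$Q(N,Z,s)=\min\Big\{N,\ \sqrt{Ns}+N\sqrt{s/Z},\ sN^2/Z\Big\}$$
(Theorem 3.3). If IWVS is available, the cost is also $O(s\bar m)$. In the example above with $s=N^{1/3}$, both earlier bounds are of order $N$ and ours is $O(N^{2/3})$.

3) We prove a matching worst-case lower bound for $s$ between a large constant and a small multiple of $\min\{N,Z\}$ (Theorem 4.1). We also show that, for large $N$ and $s$, generating $s$ independent and exactly uniform pairs costs $\Omega(\min\{N,s\sqrt N\})$ on some connected graph (Theorem 4.2). Our bound thus cannot be reached by averaging the output of an exact sampler.

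Section 2 formulates the problem. Section 3 presents the methods and Section 4 the lower bounds. Section 5 discusses related work, and Section 6 concludes. All proofs are in the Appendix.

## 2. PROBLEM FORMULATION

Let $G=(V,E)$ be a simple undirected graph on the known node set $V=\{1,\dots,N\}$, so that uniform vertex sampling (UVS) is available. Write $d_v$ for the degree of $v$ and $m(u,v)$ for the number of common neighbors of $u$ and $v$. Pairs $[u,v]$ are ordered. Define

- the **two-hop set** $\mathbf S^{(2)}=\{[u,v]:u\ne v,\ m(u,v)\ge1\}$, whose size $Z$ we assume to be positive;
- the **two-hop neighborhood** $\Gamma(u)=\{v:[u,v]\in\mathbf S^{(2)}\}$, of size $D_u$;
- the **mean multiplicity** $\bar m=M/Z$, where $M=\sum_xd_x(d_x-1)$.

A *node query* returns the neighbor list and the profile of a chosen node. The property under study is a function $F(u,v)\in\{a_1,\dots,a_K\}$ of the responses for $u$ and $v$. Examples are the numbers of mutual neighbors and of common interests. Let $Z_k$ be the number of pairs in $\mathbf S^{(2)}$ with $F(u,v)=a_k$. Our goal is to estimate the fractions $\omega_k=Z_k/Z$.

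The *cost* of a method is its number of node queries. Local computation is not counted. We say that *IWVS is available* if the method may also call an oracle, at unit cost, that returns an independent node $x$ with probability $d_x(d_x-1)/M$. Our methods are not given $Z$, $M$ or $|E|$. All implied constants are absolute.

## 3. NODE PAIR SAMPLING BASED ON UVS

### 3.1. Basic Operations and Their Cost

*Testing a pair.* Once $u$ and $v$ have been queried, we know $m(u,v)$ and $F(u,v)$. Querying a set of nodes therefore classifies all pairs in that set.

*Exploring a node.* To explore $v$, we query $v$, then its neighbors, and then the nodes of $\Gamma(v)$. Repeated queries are charged, so the cost is $c_v=1+d_v+D_v$. Lemma A.1 shows that
$$W:=\sum_vc_v\le2(N+Z).\tag{2}$$

*A rejection trial.* Draw a uniform pair of distinct nodes, and accept it if it lies in $\mathbf S^{(2)}$. If IWVS is available, then with probability $1/2$ do the following instead. Draw $x$ by IWVS, choose a uniform pair $[u,v]$ of distinct neighbors of $x$, and accept it with probability $1/m(u,v)$, as in [Karp et al. 1989]. This alternative outputs each pair of $\mathbf S^{(2)}$ with probability $1/M$.

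A trial costs $O(1)$, and an accepted pair is uniform on $\mathbf S^{(2)}$. The acceptance probability $\alpha$ satisfies
$$\alpha\ge\frac Z{2N^2},\qquad\text{and also}\quad\alpha\ge\frac1{2\bar m}\ \text{ if IWVS is available.}\tag{3}$$

### 3.2. Sampling Node Pairs From $\mathbf S^{(2)}$

An estimate based on all pairs in a uniform node sample has high variance when a few nodes have large $D_u$. Those nodes are, however, the easiest to reach by exploring random nodes. *Two-stage sampling* with an integer budget $1\le B<N$, written TSS($B$), first looks for them and then samples the rest.

1. Explore independent uniform seeds $v_1,v_2,\dots$ in turn. Stop after exactly $B$ queries, even in the middle of an exploration. Let $A$ be the set of queried nodes and $T$ the number of seeds whose exploration was started.
2. Query each node outside $A$ independently with probability $p=B/N$.

Set $X_u=1$ for $u\in A$, $X_u=1/p$ for a node queried in stage 2, and $X_u=0$ otherwise. Compute
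$$\hat Z_k=\sum_{[u,v]\in\mathbf S^{(2)}}\mathbf 1(F(u,v)=a_k)X_uX_v,\qquad\hat Z=\sum_k\hat Z_k.$$
Only pairs of queried nodes contribute to these sums. Define
$$\eta(B)=\frac N{B^2}\Big(1+\frac NZ\Big).$$
For connected graphs, Lemma A.1 gives $Z\ge N/3$, and hence $\eta(B)\le4N/B^2$.

**THEOREM 3.1.** *TSS($B$) has expected cost at most $2B$. It satisfies $\mathrm E[\hat Z_k]=Z_k$,*
$$\mathrm{Var}[\hat Z_k]\le10\eta(B)ZZ_k,\qquad\mathrm{Var}[\hat Z]\le10\eta(B)Z^2.$$
*For $\omega_k>0$ and $0<\epsilon<1$, with the convention $0/0=0$,*
$$P\Big(\Big|\frac{\hat Z_k}{\hat Z}-\omega_k\Big|\le\frac{2\epsilon\omega_k}{1-\epsilon}\Big)\ge1-\frac{10\eta(B)}{\epsilon^2}\Big(\frac1{\omega_k}+1\Big).$$

### 3.3. Removing the Bias

The ratio $\hat Z_k/\hat Z$ may be biased, and its denominator may be far too small. We first protect the denominator. If a few seeds exhaust the budget, this is evidence that $Z$ is large. Accordingly, for one run of TSS($B$), let
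$$\Lambda=\frac{N^2}{BT},\qquad\tilde Z=\max\{\hat Z,\Lambda\}.$$
Let $\tilde Z^*$ be the median of $\tilde Z$ over five independent runs. Take $\hat Z_k$ from a sixth independent run, and put $R_k(B)=\hat Z_k/\tilde Z^*$. For $B\ge N$, query every node and put $R_k(B)=\omega_k$.

We then use the randomized telescoping sum of McLeish [2011] and Rhee and Glynn [2015]. Let $j^*$ be the least $j\ge0$ with $2^jB\ge N$. Independently of all runs, draw an integer $J\ge0$ with $P(J\ge j)=3^{-j}$. Return
$$\hat\omega_k=R_k(B)+\sum_{j=1}^{\min\{J,j^*\}}3^j\big(R_k(2^jB)-R_k(2^{j-1}B)\big),\tag{4}$$
computing each required level once. Doubling the budget divides $\eta$ by four. Since $2<3<4$, the contributions to both the cost and the error form convergent geometric series.

**THEOREM 3.2.** *For every integer $B\ge1$, the estimator (4) has expected cost at most $36B$. For all $k$, $\mathrm E[\hat\omega_k]=\omega_k$ and $\mathrm{Var}[\hat\omega_k]=O(\omega_k\eta(B))$.*

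The value of (4) may fall outside $[0,1]$. Clipping it cannot increase the error, but may introduce bias.

### 3.4. Choosing the Budget

The best budget depends on the unknown $Z$, and on some graphs rejection trials are cheaper than TSS. The following method makes both choices. Its input is an integer $s\ge1$.

If $s\ge N$, it queries every node and returns the exact fractions. Otherwise it performs rounds $j=0,1,\dots$ with $B_j=2^j\lceil\sqrt{Ns}\rceil$, using fresh randomness in each step.

1. Perform up to $B_j$ further rejection trials. As soon as $s$ pairs have been accepted in total, return their empirical distribution.
2. If $B_j\ge N$, query every node and return the exact fractions.
3. Run TSS($B_j$) twice. If both runs give $\hat Z\ge N/4^j$, compute a new estimate (4) with budget $B_j$ and return it.

**THEOREM 3.3 (MAIN RESULT).** *There is an absolute constant $C$ such that, for every graph with $Z>0$ and every $s\ge1$, the method with input $\lceil Cs\rceil$ satisfies*
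$$\mathrm E[\hat\omega_k]=\omega_k,\qquad\mathrm{Var}[\hat\omega_k]\le\omega_k/s\qquad(1\le k\le K).$$
*Its expected cost is $O(Q(N,Z,s))$, which is $O(\sqrt{Ns})$ if $G$ is connected. If IWVS is available, its expected cost is $O(\min\{Q(N,Z,s),\,s\bar m\})$.*

For example, take $s=10/(\epsilon^2\omega)$ and the median of $O(\log(1/\delta))$ independent runs, where $\delta\le1/2$. Any given $\omega_k\ge\omega$ is then estimated within relative error $\epsilon$ with probability at least $1-\delta$. On a connected graph the expected cost is
$$O\Big(\frac1\epsilon\sqrt{\frac N\omega}\,\log\frac1\delta\Big),$$
whereas (1) gives $O(\bar m/(\epsilon^2\omega\delta))$.

## 4. LOWER BOUNDS FOR NODE PAIR SAMPLING

### 4.1. Estimating Statistics of $\mathbf S^{(2)}$

Let each profile consist of two bits. Set $F(u,v)=a_1$ if the first bit of $u$ and the second bit of $v$ are both one, and $F(u,v)=a_2$ otherwise. Call a method *$(\epsilon,\omega)$-accurate* on a family of graphs if
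$$P(|\hat\omega_1-\omega_1|\le\epsilon\omega_1)\ge0.9$$
for every graph in the family and all profiles with $\omega_1\ge\omega$. The method may be adaptive and biased, and it may know the family. Its worst-case expected cost is taken over the family and all profiles.

**THEOREM 4.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon,\omega\le c$, and suppose that $s=1/(\epsilon^2\omega)\le cN$.*

*(a) For every $z$ with $s/c\le z\le N^2$, there is a family of $N$-node graphs with $Z=\Theta(z)$ on which every $(\epsilon,\omega)$-accurate method has worst-case expected cost $\Omega(Q(N,z,s))$. If $z\ge N$, the graphs are connected and the bound holds even when IWVS is available.*

*(b) For every $\mu\ge1$, there is a family of connected $N$-node graphs with $\bar m=O(\mu)$ on which every such method has worst-case expected cost $\Omega(\min\{\sqrt{Ns},s\mu\})$, even when IWVS is available.*

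An unbiased estimator with variance at most $\omega_1/(10s)$ is $(\epsilon,\omega)$-accurate. Theorem 3.3 is therefore optimal in the stated range, at whose upper end $Q$ is already of order $N$. For node queries, the worst-case complexity in this range has three regimes.

| Number of two-hop pairs | Optimal expected cost |
|---|---|
| $Z\le N$ | $\Theta(N\sqrt{s/Z})$ |
| $N\le Z\le N^{3/2}\sqrt s$ | $\Theta(\sqrt{Ns})$ |
| $Z\ge N^{3/2}\sqrt s$ | $\Theta(sN^2/Z)$ |

Part (b) shows when the cost $s\bar m$ from (1) can be improved in terms of $N$, $s$ and $\bar m$. On connected graphs it is optimal for $\bar m=O(\sqrt{N/s})$. Beyond that point the optimum stays at $\sqrt{Ns}$.

### 4.2. Generating Independent Pairs From $\mathbf S^{(2)}$

The pairs used by TSS are strongly dependent. Exactly uniform independent pairs cannot be obtained at the same cost.

**THEOREM 4.2.** *Let $N$ and $s$ exceed a sufficiently large absolute constant. Suppose a method outputs $s$ independent, exactly uniform elements of $\mathbf S^{(2)}$ on every connected $N$-node graph. Then its worst-case expected cost is $\Omega(\min\{N,s\sqrt N\})$, even when IWVS is available.*

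## 5. RELATED WORK

The problem and the bound (1) are due to Wang et al. [2015], who also give consistent random walk estimators for networks without UVS.

The closest techniques concern edges. Eden et al. [2020] show that the cost of sampling $s$ nearly uniform edges can grow as $\sqrt s$. Tětek and Thorup [2022] formalize the full neighborhood model used here and give nearly tight bounds for sampling and counting edges. Their *high-degree exploration* finds high-degree nodes through the neighborhoods of random nodes, and they combine it with the weights of Horvitz and Thompson [1952]. Our first stage, a snowball sample in the sense of Goodman [1961], adapts this idea.

Their sampling bound does not carry over to $\mathbf S^{(2)}$, because one query does not reveal $\Gamma(v)$. Its analogue would be $\tilde O(N\sqrt{s/Z}+s)$. For $Z=N^{3/2}$ and constant $s$ this is $\tilde O(N^{1/4})$, which Theorem 4.1 rules out. Our construction for $z<N$ uses hidden cliques, as is standard in that literature. For $z\ge N$ a different construction is needed.

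Our second stage is induced subgraph sampling, whose use for motif counting is analyzed by Klusowski and Wu [2018] and Bhattacharya et al. [2020]. Those papers count copies of a motif, whereas we count a pair once however many paths join it.

In database terms, $\mathbf S^{(2)}$ is the off-diagonal output of a join followed by a projection. Amossen et al. [2010] estimate the size of such an output in linear time. Chen and Yi [2020] and Kim et al. [2023] give samplers, and Hu and Huang [2026] give asymptotically optimal sampling and counting algorithms. These papers measure running time, whereas we count whole-neighborhood requests, and we claim no improvement in their measure. In our measure, Theorem 4.2 shows that every exact sampler is more expensive than Theorem 3.3 by a factor $\Omega(\sqrt s)$ in the worst case over connected graphs, for large $s\le\sqrt N$.

## 6. CONCLUSIONS

With full neighborhood queries, the distribution of a property over $\mathbf S^{(2)}$ can be estimated without bias and with variances at most $\omega_k/s$ at expected cost $O(Q(N,Z,s))$. This is optimal in the range of Theorem 4.1. Our results are theoretical, and we have not optimized constants or local computation. We leave open the optimal dependence on the failure probability, the joint dependence on $Z$ and $\bar m$ when IWVS is available, and the complexity under random walk access alone.

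## Appendix

The first lemma uses the averaging argument behind the friendship paradox [Feld 1991].

**LEMMA A.1.** *Every graph satisfies $2|E|\le N+Z$. Hence (2) holds, and a connected graph with $N\ge3$ has $Z\ge N/3$.*

*Proof.* If $x$ is adjacent to $v$, all other neighbors of $x$ lie in $\Gamma(v)$, so $D_v+1\ge d_x$. Average over the neighbors $x$ and sum over the non-isolated nodes $v$:
$$N+Z\ge\sum_{\{v,x\}\in E}\Big(\frac{d_x}{d_v}+\frac{d_v}{d_x}\Big)\ge2|E|.$$
Thus $W=N+2|E|+Z\le2(N+Z)$. If $G$ is connected, then $Z\ge2(N-1)-N\ge N/3$. ∎

**LEMMA A.2.** *In stage 1 of TSS($B$), we have $1\le T\le B$. For every $u$ with $D_u>0$ and every $t>0$,*
$$P(u\notin A)\le\frac W{BD_u},\qquad\mathrm E[T\,\mathbf 1(u\notin A)]\le\frac N{D_u},\qquad P(T\le t)\le\frac{tW}{NB}.$$

*Proof.* Each started seed uses a query, so $1\le T\le B$. Extend the seeds to an infinite independent sequence, and let $\tau$ be the first index with $v_\tau\in\Gamma(u)$. Then $\mathrm E[\tau]=N/D_u$, and Wald's identity gives
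$$\mathrm E\Big[\sum_{i\le\tau}c_{v_i}\Big]=\frac N{D_u}\cdot\frac WN=\frac W{D_u}.$$
Since $u\in\Gamma(v_\tau)$, the event $u\notin A$ implies that the exploration of $v_\tau$ was not completed. In that case $\sum_{i\le\tau}c_{v_i}>B$ and $T\le\tau$. Markov's inequality gives the first bound, and $\mathrm E[\tau]=N/D_u$ gives the second. Finally, $T\le t$ implies $\sum_{i\le\lfloor t\rfloor}c_{v_i}\ge B$, so Markov's inequality gives the third. ∎

### A.1. Proof of Theorem 3.1

The expected cost is at most $B+pN=2B$. Write $\eta=\eta(B)$. For any $f:\mathbf S^{(2)}\to\{0,1\}$, define
$$Z_f=\sum_{[u,v]}f(u,v),\qquad\hat Z_f=\sum_{[u,v]}f(u,v)X_uX_v,$$
$$f_{uv}=f(u,v)+f(v,u),\qquad f_u=\sum_{v\in\Gamma(u)}f_{uv}.$$
Then $f_{uv}\le2$, $f_u\le2D_u$ and $\sum_uf_u=2Z_f$. With $\xi_u=X_u-1$,
$$\hat Z_f-Z_f=\sum_uf_u\xi_u+\sum_{\{u,v\}}f_{uv}\xi_u\xi_v,$$
where the last sum is over unordered two-hop pairs.

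Given stage 1, the $\xi_u$ are independent and centered, with variances at most $\mathbf 1(u\notin A)/p$. All terms on the right are therefore centered and pairwise uncorrelated. Hence $\mathrm E[\hat Z_f]=Z_f$, and
$$\mathrm E\big[(\hat Z_f-Z_f)^2\mid\text{stage 1}\big]\le\frac2p\sum_uD_uf_u\mathbf 1(u\notin A)+\frac{2Z_f}{p^2}.\tag{5}$$
The first bound of Lemma A.2 and (2) now give
$$\mathrm{Var}[\hat Z_f]\le\frac{N(4W+2N)}{B^2}Z_f\le\frac{10N(N+Z)}{B^2}Z_f=10\eta ZZ_f.$$
Taking $f=\mathbf 1(F=a_k)$ and $f=1$ proves the two variance bounds.

By Chebyshev's inequality, the inequalities $|\hat Z_k-Z_k|\le\epsilon Z_k$ and $|\hat Z-Z|\le\epsilon Z$ fail with probabilities at most $10\eta/(\epsilon^2\omega_k)$ and $10\eta/\epsilon^2$, respectively. When both hold, $\hat Z_k/\hat Z$ lies between $\frac{1-\epsilon}{1+\epsilon}\omega_k$ and $\frac{1+\epsilon}{1-\epsilon}\omega_k$. ∎

### A.2. Proof of Theorem 3.2

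*The denominator.* Let $B<N$ and $\eta=\eta(B)$. Take $f=1$ in (5) and multiply by $T$, which is determined by stage 1. The second bound of Lemma A.2 and $T\le B$ give
$$\mathrm E[T(\hat Z-Z)^2]\le\frac{4NZ}p+\frac{2ZB}{p^2}=\frac{6ZN^2}B.$$
This, the third bound of Lemma A.2, and (2) yield
$$\mathrm E\big[(\hat Z-Z)^2/\Lambda\big]\le6Z,\qquad P(\Lambda>Z)\le\frac{NW}{B^2Z}\le2\eta.\tag{6}$$

Put $Y=Z/\tilde Z>0$ and $\psi(x)=P(|Y-1|>x)$. First let $0<x\le1$. If $\Lambda\le Z$ and $|\hat Z-Z|\le xZ/2$, then $|\tilde Z-Z|\le xZ/2$, and so $|Y-1|\le x$. By (6) and Chebyshev's inequality,
$$\psi(x)\le2\eta+40\eta/x^2\le42\eta/x^2.$$
Now let $x\ge1$. The event $|Y-1|>x$ forces $\hat Z<Z/2$ and $\Lambda<Z/x$, and hence $(\hat Z-Z)^2/\Lambda>xZ/4$. Chebyshev's inequality, and Markov's inequality with (6), give
$$\psi(x)\le\min\{40\eta,\ 24/x\}.$$

The variable $Y^*=Z/\tilde Z^*$ is the median of five independent copies of $Y$. It can deviate from one by more than $x$ only if three of the copies do. Therefore
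$$\mathrm E[(Y^*-1)^2]\le\int_0^\infty2x\min\{1,10\psi(x)^3\}\,dx=O(\min\{\eta,1\}).\tag{7}$$
To check the last step for $\eta\le1$, split the integral at $\sqrt\eta$, $1$ and $1/\eta$. The four integrands are $O(x)$, $O(\eta^3x^{-5})$, $O(\eta^3x)$ and $O(x^{-2})$, and each piece contributes $O(\eta)$. For $\eta>1$, bound the integrand by $2x$ on $[0,1]$ and by $O(x^{-2})$ afterwards.

*One level.* We have $R_k(B)=Y^*\hat Z_k/Z$, where $\hat Z_k$ is unbiased and independent of $Y^*$. By (7), $\mathrm E[(Y^*)^2]=O(1)$. Thus
$$\mathrm E[(R_k(B)-\omega_k)^2]=\mathrm E[(Y^*)^2]\frac{\mathrm{Var}[\hat Z_k]}{Z^2}+\omega_k^2\,\mathrm E[(Y^*-1)^2]=O(\omega_k\eta(B)).\tag{8}$$
The final bound also holds for $B\ge N$, where the error is zero. In both cases the expected cost is at most $12B$.

*The sum.* Since $J$ is independent of the runs, the expectation of (4) telescopes to $\mathrm E[R_k(2^{j^*}B)]=\omega_k$. The factor $3^j\mathbf 1(J\ge j)$ has $L^2$ norm $3^{j/2}$. The triangle inequality and (8) give
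$$\|\hat\omega_k-\omega_k\|_2=O\Big(\sqrt{\omega_k\eta(B)}\sum_{j\ge0}3^{j/2}2^{-j}\Big)=O\big(\sqrt{\omega_k\eta(B)}\big).$$
The expected cost is at most $\sum_{j\ge0}3^{-j}\cdot12\cdot2^jB=36B$. ∎

### A.3. Proof of Theorem 3.3

We show that an integer input $s$ gives no bias, variance $O(\omega_k/s)$, and the stated costs. Multiplying $s$ by a constant then proves the theorem. If $s\ge N$, the answer is exact and the cost is $N=Q(N,Z,s)\le s\bar m$. So assume $s<N$. Put $y_j=4^jZ/N$, so that
$$\eta(B_j)\le\frac1s\Big(4^{-j}+\frac1{y_j}\Big).\tag{9}$$

*Mean and variance.* Condition on the round and step at which the method returns. This event depends only on which trials accept and on the test runs in step 3. The accepted pairs thus remain independent and uniform, and the final estimate (4) keeps its distribution. Every possible output is therefore conditionally unbiased, and the variance is the average of the conditional variances.

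A return in step 1 has variance at most $\omega_k/s$, and a return in step 2 has variance zero. By Markov's inequality, both tests of round $j$ pass with probability at most $\min\{1,y_j\}^2$. Theorem 3.2 and (9) give
$$\mathrm{Var}[\hat\omega_k]\le\frac{\omega_k}s+O\Big(\frac{\omega_k}s\Big)\sum_{j\ge0}\big(4^{-j}+\min\{y_j,1/y_j\}\big)=O\Big(\frac{\omega_k}s\Big),$$
because the $y_j$ form a geometric sequence with ratio four.

*Cost.* A round that is reached has conditional expected cost $O(B_j)$. We bound the total in three ways.

First, $B_0\le N$, and the method stops no later than the first round with $B_j\ge N$. The expected cost is thus $O(N)$.

Second, let $j_0$ be the least $j\ge0$ with $y_j\ge2$. Then $B_{j_0}=O(\sqrt{Ns}+N\sqrt{s/Z})$. For $j\ge j_0$, round $j+1$ is reached only if a test run of round $j$ has $\hat Z<Z/2$. By Theorem 3.1 and (9), this has probability at most $80\eta(B_j)\le160\cdot4^{j_0-j}$. Since $B_j=2^{j-j_0}B_{j_0}$, the expected cost is $O(B_{j_0})$.

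Third, extend the trials to an infinite sequence, and let $\tau$ be the index of the $s$-th acceptance. At most $\tau$ trials are performed. Steps 2 and 3 of round $j$ are reached only if $B_0+\dots+B_j<\tau$. The expected cost is therefore $O(\mathrm E[\tau])=O(s/\alpha)$. By (3), this is $O(sN^2/Z)$, and it is also $O(s\bar m)$ when IWVS is available.

The bound for connected graphs follows from $Z\ge N/3$. ∎

### A.4. Proof of Theorem 4.1

We hide $\Theta(s)$ independent bits in the graph. An accurate method must read $\Omega(s)$ of them, and each costs $\Omega(\Delta)$ to find, for a parameter $\Delta$. Let $U$ be the power of two with $5s\le U<10s$. We first treat $z\ge N$.

*Parameters.* Let $n_0$ be the largest power of two not exceeding $N/5$. For small $c$ we have $U\le n_0$. Let $h$ be the largest power of two not exceeding $\min\{z/N,n_0\}$, so that $h=\Theta(z/N)$. Let $w$ be the smallest power of two that is at least $\max\{\sqrt{n_0/U},h/U\}$. Put
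$$\ell=\frac{n_0}{Uw},\qquad b=\max\{w,h\},\qquad r=\frac bw,\qquad g=\Big\lceil\frac{\ell h}b\Big\rceil,\qquad\Pi=Uwgb.$$
Since $n_0/U$ is a power of two and is at least both terms defining $w$, we have $w\le n_0/U$. Hence $\ell$ and $r$ are positive integers. Moreover $r$ divides $U$, and $g\le\ell\le w\le b$.

We also have $\ell h/b\ge1/4$. This is clear if $b=h$. Otherwise $b=w\ge2h$, so the minimality of $w$ gives $w<2\sqrt{n_0/U}$, that is, $\ell/w>1/4$. It follows that
$$n_0h\le\Pi\le4n_0h,\qquad s\ell=\Theta(N/w)=\Theta\big(\min\{\sqrt{Ns},\,sN^2/z\}\big).\tag{10}$$
In particular $\Pi=\Theta(z)$ and $N\le10\Pi$. Fix an integer $1\le\Delta\le\ell$.

*The public graph.* There are $U$ *units*, divided into blocks of $r$ units. Each block has $g$ *groups*. A group is a complete bipartite graph between $b$ *left* nodes and $r\Delta$ *middle* nodes. Its middle nodes are divided into $r$ lists of length $\Delta$, one for each unit of the block. Each unit also has a list of $\Delta$ *slots*, each of which is a path on $w$ nodes. A unit thus owns $g+1$ lists.

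All groups and slots are disjoint. They use $Ugw+Ug\Delta+U\Delta w\le3n_0$ nodes. The remaining nodes, at least $2n_0$ of them, form a path called the backbone. Attach one left node of each group and one end of each slot to the backbone, using distinct backbone nodes. This is possible because $Ug/r+U\Delta\le2n_0$. The resulting graph $G_0$ is connected.

*The hidden edges.* Each unit chooses one entry from each of its lists, uniformly and independently. It joins its $g$ chosen middle nodes to all $w$ nodes of its chosen slot. The possible resulting graphs $G$ form our family.

*Counting pairs.* Exactly $\Pi$ two-hop pairs have their first node in a chosen slot and a left node as their second node. For an upper bound on $Z$, classify pairs by a common neighbor.

- Middle nodes give at most $(Ug/r)b^2+2\Pi+Uw^2\le4\Pi$ pairs.
- Left nodes give at most $(Ug/r)(r\Delta+1)^2\le4\Pi$ pairs.
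- Nodes of chosen slots give at most $Uw(g+2)^2\le9\Pi$ pairs.
- All other nodes have degree at most three and give at most $6N\le60\Pi$ pairs.

Thus $\Pi\le Z\le77\Pi$, and $Z=\Theta(z)$. Summing $d_x(d_x-1)$ over the same classes gives
$$M\le Ug\Delta(2b)^2+Ugw(2r\Delta)^2+69\Pi\le77r\Delta\Pi,$$
and so
$$\bar m\le77r\Delta.\tag{11}$$

Let $M_0$ be the value of $M$ in $G_0$. Only chosen nodes change degree, so
$$M-M_0\le Ug(2b)^2+9Uwg^2\le13Ugb^2.$$
If $b\ge2$, the middle nodes give $M\ge Ug\Delta b^2/2$. Hence
$$(M-M_0)/M\le26/\Delta.\tag{12}$$
If $b=1$, then $\Delta=1$ and (12) is trivial.

*Profiles.* The second bit is one exactly on the left nodes. Under hypothesis $i\in\{0,1\}$, mark each unit independently with probability $\theta_i$, where
$$\theta_0=154\omega,\qquad\theta_1=(1+8\epsilon)\theta_0.$$
For small $c$ we have $\epsilon\le0.1$ and $\theta_1\le1/2$. The first bit is one exactly on the chosen slots of marked units. If a fraction $\phi$ of the units is marked, then $\omega_1=\kappa\phi$, where $\kappa=\Pi/Z\in[1/77,1]$ depends only on $G$.

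*Few units are found.* Say that a unit becomes *exposed* when one of its chosen nodes is queried. We then reveal all its choices and its mark, which can only help the method. A query to a node that is not chosen returns only public information.

The contribution of a unit to $M-M_0$ is the same for all units and all choices. An IWVS draw can therefore be generated as follows. With probability $M_0/M$, draw by IWVS in $G_0$. Otherwise expose a uniformly random unit, and draw one of its chosen nodes in proportion to the increase in $d_x(d_x-1)$. By (12), a draw exposes a unit with probability at most $26/\Delta$.

For node queries, consider one list and fix all randomness except its chosen entry. Until its unit is exposed, the responses do not depend on that entry. Follow the run in which every probe of this list misses, until the run ends or the unit is exposed in another way. Suppose this run probes $t$ distinct entries of the list. In the true run, the list then exposes the unit with probability $t/\Delta$. The expected number of queries to the list is at least
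$$\frac1\Delta\Big(\frac{t(t+1)}2+t(\Delta-t)\Big)\ge\frac t2.$$
So the exposure probability is at most $2/\Delta$ times the expected number of queries to the list.

The lists are disjoint. If the method has worst-case expected cost $q$, the number $L$ of exposed units under hypothesis 0 therefore satisfies
$$\mathrm E_0[L]\le26q/\Delta.\tag{13}$$

*Many units are needed.* Under hypothesis $i$, Chebyshev's inequality gives
$$P(|\phi-\theta_i|>\epsilon\theta_i)\le\frac1{U\epsilon^2\theta_i}<0.1.$$
Outside this event, $\omega_1\ge\omega$. An accurate method thus has
$$\hat\omega_1/\kappa\in[(1-\epsilon)^2\theta_i,\ (1+\epsilon)^2\theta_i]$$
with probability at least $0.8$. These two intervals are disjoint for $\epsilon\le0.1$. Hence the joint laws of $G$ and the run under the two hypotheses have total variation distance at least $0.6$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $0.72$.

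The graph has the same law under both hypotheses. Given the graph and all coins, the run reads one new independent mark at each exposure. By the chain rule, the divergence is at most
$$\mathrm E_0[L]\cdot\mathrm{KL}\big(\mathrm{Ber}(\theta_0)\,\|\,\mathrm{Ber}(\theta_1)\big)\le\mathrm E_0[L]\frac{(\theta_1-\theta_0)^2}{\theta_1(1-\theta_1)}\le128\epsilon^2\theta_0\,\mathrm E_0[L].$$
Thus $\mathrm E_0[L]=\Omega(s)$, and (13) gives
$$q=\Omega(s\Delta).\tag{14}$$

*Choosing $\Delta$.* For part (a) with $z\ge N$, take $\Delta=\ell$. Then (10) and (14) give $q=\Omega(Q(N,z,s))$. For part (b), take $z=N$, so that $h=r=1$, and let $\Delta=\min\{\ell,\lfloor\mu\rfloor\}$. The claim follows from (10), (11) and (14).

*The case $z<N$.* Now put $w=\lceil\sqrt{z/U}\rceil$ and $\Delta=\lfloor N/(Uw)\rfloor$. For small $c$ we have $w\ge3$ and $Uw\le2\sqrt{zU}\le N$, so $\Delta\ge1$. The public graph has no edges. Each unit has a single list of $\Delta$ disjoint slots of $w$ nodes, and turns one uniformly chosen slot into a clique. Then $Z=Uw(w-1)=\Theta(z)$.

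Set every second bit to one, and assign first bits as before, so that $\omega_1=\phi$. The proofs of (13) and (14) apply with node queries only and $\kappa=1$. They give $q=\Omega(N/w)=\Omega(N\sqrt{s/z})$. This completes the proof, since $Q(N,z,s)\le2N\sqrt{s/z}$ for $z<N$. ∎

### A.5. Proof of Theorem 4.2

Let $b=\lceil\sqrt N\rceil$. Let $G_0$ be a clique on $b$ nodes with a pendant path through the other nodes. It has $O(N)$ two-hop pairs, and its value of $M$ is $\Theta(N^{3/2})$. To form $G_1$, choose a uniformly random set $H$ of $b$ path nodes and join its least node to all its other nodes. All profiles are identical.

This change increases $M$, and hence $Z$, by $O(N)$. It creates at least $(b-1)(b-2)-2b$ new two-hop pairs. The new pairs thus form at least a fraction $\gamma$ of the two-hop set of $G_1$, for an absolute constant $\gamma>0$.

Let $q$ be the method's expected cost on $G_0$. If $q>N/8$, we are done. Otherwise, with probability at least $1/2$, the run on $G_0$ costs at most $2q\le N/4$. Fix such a run. The set $H$ avoids all its queried nodes with probability at least
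$$(1-4q/N)^b=e^{-O(q/\sqrt N)}.$$
For each $H$, IWVS in $G_1$ is a mixture that gives weight $1-O(1/\sqrt N)$ to IWVS in $G_0$. We can therefore couple the draws so that, given $H$ and the run, all of them agree with probability at least $e^{-O(q/\sqrt N)}$.

With probability at least $\frac12e^{-O(q/\sqrt N)}$, the runs on $G_0$ and $G_1$ coincide, and then the output on $G_1$ contains no new pair. For $s$ independent uniform pairs, this event has probability at most $e^{-\gamma s}$. Hence $\gamma s\le\ln2+O(q/\sqrt N)$, which gives $q=\Omega(s\sqrt N)$ for large $s$. ∎
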